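# Polynomial-time simulation of quantum circuits whose states have polynomial extent over generalized coherent states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized classical algorithm for quantum computations whose intermediate pure states are superpositions of generalized coherent states with coefficients of polynomially bounded 1-norm. The Lie algebra is any semisimple algebra of dimension $M$ that acts irreducibly, with Dynkin labels summing to $|\lambda|$. The computation starts in the highest-weight state. Each of its $T$ gates or measurements is given as a combination of at most $L$ group elements, with 1-norm at most $L$. If every intermediate state has extent at most $\xi$, the outcomes can be sampled to precision $\epsilon$ with $\mathrm{poly}(M,|\lambda|,T,L,\xi,1/\epsilon)$ arithmetic operations. No decomposition of the states is supplied, and any number of gates may lie outside the group. In particular, polynomial-size qubit circuits that keep the fermionic Gaussian extent polynomial can be simulated with polynomially many operations. The degree of the polynomial is large.

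## I. Introduction

A basic question about quantum computers is which properties their states must have for the computation to be classically hard. For pure states, entanglement is one such property: a circuit whose states have polynomial Schmidt rank can be simulated efficiently [1,2]. This criterion concerns only the states that the circuit visits.

Product states are one example of generalized coherent states (GCSs), the unentangled states relative to a Lie algebra of observables [3]. Spin coherent states, Slater determinants and fermionic Gaussian states are others. Circuits made of elements of the Lie group can be simulated efficiently [4]. Somma [5] showed how to recover a circuit for a GCS from its expectation values. He applied this to circuits with gates outside the group, assuming among other things that every intermediate state is again a single GCS. It is natural to ask whether the simulation survives when the states are superpositions of many GCSs.

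The usual measure for such superpositions is the extent, the smallest squared 1-norm of the coefficients [6]. Existing extent-based simulators for fermions [7–9] start from given decompositions of the input state or of the gates. Their cost is multiplied by a factor for each non-Gaussian gate, so it is generally exponential even if the extent of the state stays small. Removing this growth requires finding a new short description after each gate. A related problem arises in tomography. There, states of bounded extent can be learned given a weak learner for the underlying family [10], and a polynomial-time weak learner is known for stabilizer states [11].

Here we show that polynomial extent along the computation implies polynomial-time classical simulation. This holds for every semisimple Lie algebra whose dimension and highest weight are polynomially bounded, provided that the gates are combinations of group elements of polynomial length and 1-norm. Time is counted in arithmetic operations, as in Ref. [5]. Adaptive measurements are allowed. The states need only be close to low-extent vectors, in the sense that the squared distances have a small sum. Some condition of this kind is unavoidable, since circuits that stay inverse-polynomially close to a product state can be universal [12].

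We store the state as a sum of low-degree excitations of reference Gaussian states. The main difficulty is to move the references so that the degree stays logarithmic. We do this by mapping the state to logarithmically many modes, locating a Gaussian component there, and lifting the answer back. The middle step rests on a constant-degree sum-of-squares proof that distant Gaussian states have exponentially small overlap.

Several ingredients are borrowed. The outer loop is matching pursuit [13], in the spirit of Ref. [10]. Truncating a tensor one factor at a time follows Refs. [14,15], and estimating inner products by random determinants follows Ref. [16]. Raising a fidelity by repeated random filters is the idea behind Refs. [17,18]. The consistency test used for lifting comes from the decoding of direct product codes [19].

Section II collects facts about GCSs, and Sec. III states the result. Section IV contains the algorithm and its analysis. Section V applies it to qubit circuits and Hamiltonian dynamics.

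## II. Generalized coherent states

Let $\mathfrak h$ be a real semisimple Lie algebra of observables, of dimension $M$, acting irreducibly on a finite-dimensional space $\mathcal H$. Its GCSs are the states $e^{iH}|\mathrm{hw}\rangle$ with $H\in\mathfrak h$, where $|\mathrm{hw}\rangle$ is the highest-weight state. The highest weight is a sum of fundamental weights, and $|\lambda|$ is the number of summands, counted with multiplicity.

We reduce all cases to fermions. The Fock space of $n$ modes is $\mathcal F=\bigoplus_j\Lambda^j$, where $\Lambda^j=\Lambda^j(\mathbb C^n)$. It has annihilation operators $a_p$, Majorana operators $\gamma_1,\dots,\gamma_{2n}$, number operator $N$ and vacuum $|0\rangle$. A unitary $U$ is Gaussian if it maps the Majorana operators to real linear combinations of themselves. The state $g=U|0\rangle$ is then called Gaussian. We write vectors without kets when convenient.

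**Lemma 1.** *For some $n=O(M|\lambda|)$, the space $\mathcal H$ can be identified with a subspace of $\mathcal F$ so that every GCS is Gaussian and every $e^{iH}$ is the restriction of an efficiently computable Gaussian unitary.*

The proof is in Appendix A. Products and amplitudes of Gaussian unitaries can be computed in polynomial time, including their phases [7,8].

The operator $N_g=UNU^\dagger$ counts excitations of $g$. Its spectral projectors are written $\Pi^g_{\le k}$ and $\Pi^g_{>k}$. A state $v$ has covariance matrix $(\Gamma_v)_{pq}=\frac i2\langle[\gamma_p,\gamma_q]\rangle_v$, and $\|\Gamma_v\|\le1$. Gaussian states correspond to orthogonal $\Gamma_v$. From $\langle N_g\rangle_v=\frac n2-\frac14\mathrm{Tr}(\Gamma_g^{\mathsf T}\Gamma_v)$ we get

$$\|\Gamma_v-\Gamma_g\|_F^2\le 8\langle N_g\rangle_v, \tag{1}$$

with equality for Gaussian $v$. Hence the square root of $D(r,g)=\langle N_r\rangle_g$ is a metric on Gaussian states. Diagonalizing a real antisymmetric matrix gives the nearest Gaussian covariance matrix, which is the synthesis step of Ref. [5]. We call this *rounding*. It at most doubles the Frobenius distance to any $\Gamma_g$.

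If $r=U|0\rangle$ and $g=U'|0\rangle$ have the same parity, the Bloch–Messiah decomposition [20] gives

$$U^\dagger U'=e^{i\varphi}e^{B^\dagger-B}V,\qquad B^\dagger=\sum_l\theta_lb_l^\dagger . \tag{2}$$

Here $V$ is a number-conserving change of modes, $0\le\theta_l\le\pi/2$, and $b_l^\dagger=a^\dagger_{2l-1}a^\dagger_{2l}$ in suitable modes. Thus $U^\dagger g\propto\prod_l(\cos\theta_l+\sin\theta_l\,b_l^\dagger)|0\rangle$, and $D=D(r,g)=2\sum_l\sin^2\theta_l$. It follows that

$$\|\Pi^r_{>k}g\|^2\le2^{-k}e^{3D/2},\qquad \|\Pi^r_{\le k}\Pi^g_{\le k'}\|\le2^{k+k'}e^{-D/5}. \tag{3}$$

The first bound holds because $\langle2^{N_r}\rangle_g=\prod_l(1+3\sin^2\theta_l)$. For the second, factor $2^{-N_r}2^{-N_g}$ over pairs of modes. On the even sector of a pair, the squared singular values sum to $(257-225\sin^2\theta_l)/256$, and each is at least $1/256$. On the odd sector they equal $1/16$. Each factor therefore has squared norm at most $1-\frac{225}{256}\sin^2\theta_l$.

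Any pair creation operator has the form $A^\dagger=\sum_lt_lb_l^\dagger$ in suitable modes. The Cauchy–Schwarz inequality and $\sum_lb_l^\dagger b_l\le N/2$ bound its adjoint, and give Yang's estimate [21]

$$\|\omega\wedge v\|\le\sqrt j\,\|\omega\|\,\|v\|\qquad(\omega\in\Lambda^2,\ v\in\Lambda^{2j-2}). \tag{4}$$

**Lemma 2.** *Let $g$ be an even Gaussian state with $\langle N\rangle_g=D$, and let $0<\alpha\le1$. Then $g=\sum_sc_se^{A_s^\dagger}|0\rangle$, where each $A_s^\dagger$ has $|t_l|=\min(\tan\theta_l,1/\alpha)$, and*

$$\sum_s|c_s|\le1,\qquad \sum_s|c_s|\,\|e^{A_s^\dagger}|0\rangle\|\le e^{\alpha^2D/2}.$$

*Each normalized term $g_s$ satisfies $\langle N\rangle_{g_s}\le D$ and $D(g_s,g)\le8\alpha^2D$.*

*Proof.* At most $D$ pairs have $\tan\theta_l>1/\alpha$. For these, write

$$\cos\theta+\sin\theta\,b^\dagger=\sum_\pm\tfrac12(\cos\theta\pm\alpha\sin\theta)(1\pm b^\dagger/\alpha).$$

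The two coefficients have moduli summing to at most $\alpha$, and the two vectors have norm $\sqrt{1+\alpha^{-2}}$. Each vector makes an angle of at most $2\alpha$ with the original one, up to sign. Multiply over the pairs. ∎

## III. Statement of the problem

A computation starts in $|\mathrm{hw}\rangle$ and has $T$ steps. A step is a family of operators $W_o$ on $\mathcal H$ with $\sum_oW_o^\dagger W_o=1$. On a state $\psi$, it gives outcome $o$ with probability $\|W_o\psi\|^2$ and leaves the normalized state $W_o\psi$. A unitary gate has one outcome. Each step is supplied as

$$W_o=\sum_sc_{o,s}\,e^{iH_{o,s}},\qquad H_{o,s}\in\mathfrak h, \tag{5}$$

with at most $L$ terms in total and $\sum_{o,s}|c_{o,s}|\le L$. The step may depend on earlier outcomes through a polynomial-time computation.

For $\xi\ge1$, let $\delta_\xi(\psi)$ be the distance from $\psi$ to the set of sums $\sum_ic_ig_i$ of GCSs with $(\sum_i|c_i|)^2\le\xi$. The extent of $\psi$ is the least $\xi$ with $\delta_\xi(\psi)=0$. If $\psi_t$ is the state after $t$ steps, define

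$$\Delta=\sum_{t=0}^{T-1}\mathbb E\,\delta_\xi(\psi_t)^2,$$

where the expectation is over the outcomes of the quantum computation.

We count arithmetic operations on real numbers, including Gaussian sampling and elementary functions, and charge polynomial cost for matrix diagonalization. Roundoff is not analyzed.

**Theorem.** *Given $\mathfrak h$ in a Cartan–Weyl basis, its highest weight, a computation of the form (5), and parameters $\xi\ge1$ and $0<\epsilon<1$, a randomized classical algorithm samples the sequence of outcomes within total variation distance*

$$\epsilon+4\sqrt\Delta .$$

*It uses $\mathrm{poly}(M,|\lambda|,T,L,\xi,1/\epsilon)$ arithmetic operations.*

## IV. Short descriptions for superpositions of GCSs

We work in $\mathcal F$ and set $K=\lceil C\log(2nTL\xi/\epsilon)\rceil$. The absolute constant $C$ is chosen last, so $K$ may be assumed larger than any other constant. *Efficient* means of cost $2^{O(K)}$.

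We use Gaussian hypercontractivity [22]. If $P$ is a Hilbert-space-valued polynomial of degree at most $j$ in Gaussian variables, then for $q\ge2$,

$$(\mathbb E\|P\|^q)^{1/q}\le(q-1)^{j/2}(\mathbb E\|P\|^2)^{1/2}. \tag{6}$$

### A. Blocks and their inner products

A *block* is a scalar multiple of a vector $UF_j\cdots F_1|0\rangle$, where $U$ is Gaussian and $2j\le K$. The $F_i$ are matrices of dimensions at most $e^{2K}$ whose entries are pair creation operators. The first is a column and the last is a row. The *reference* of the block is $U|0\rangle$. A *block sum* is a sum of at most $e^{10K}$ blocks, each of norm at most $e^{10K}$. Gaussian unitaries map blocks to blocks.

For $v\in\Lambda^a$ and $y_1,\dots,y_a\in\mathbb C^n$, put $v[y]=\langle y_1\wedge\dots\wedge y_a|v\rangle/\sqrt{a!}$. A vector is *evaluable* if these numbers can be computed efficiently for each of its homogeneous parts. For $u\in\Lambda^{a+b}$, define $v\lrcorner u\in\Lambda^b$ by $\langle z|v\lrcorner u\rangle=\langle v\wedge z|u\rangle$.

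**Lemma 3.** *Let $k=O(K)$ and let $c$ be any constant. The following can be done efficiently, with error and failure probability at most $e^{-cK}$.*

*(a) Given a block sum $\chi$ and a Gaussian unitary $U$, construct an evaluable approximation to the part of $U^\dagger\chi$ with an even number, at most $k$, of particles.*

*(b) Given evaluable homogeneous $v,v',u$ of degree at most $k$ and norm $2^{O(K)}$, estimate $\langle v|v'\rangle$ and $\langle v\lrcorner u|v'\lrcorner u\rangle$.*

*(c) Estimate the inner product of two block sums.*

*Proof.* Consider first a vector made from $|0\rangle$ by $O(K)$ factors. Each factor is a matrix $F_i$, or the sum of a pair creation operator and a product of two annihilators. Such a vector is evaluable. To see this, multiply the bra $\langle y_1\wedge\dots\wedge y_a|$ by the factors from left to right. An annihilator appends a vector to the wedge, and a creation operator removes one. The bra therefore remains a combination of the $2^{O(K)}$ subwords of one list of vectors.

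For (a), treat the blocks separately. A block whose reference has the opposite parity to $U|0\rangle$ contributes nothing. By Eq. (3), we may also drop blocks whose reference has $D>c'K$ from $U|0\rangle$, for a large constant $c'$. For the rest, use Eq. (2) and absorb $V$ into the $F_i$. Since $\sum_l\theta_l^2=O(K)$, Eq. (4) bounds the $j$th Taylor term of $e^{B^\dagger-B}$ on the block by $O(\sqrt{K/j})^j$ times its norm, for $j\ge K$. We may therefore truncate the series at order $O(K)$.

Replace each occurrence of $B$ by an independent copy of

$$\widehat B=\Big(\sum_l\zeta_l\theta_la_{2l}\Big)\Big(\sum_l\bar\zeta_la_{2l-1}\Big),$$

where the $\zeta_l$ are uniform random phases. Then $\mathbb E\widehat B=B$. On vectors with $O(K)$ particles,

$$\mathbb E\|\widehat Bv\|^2=\|Bv\|^2+\sum_{l\ne l'}\theta_l^2\|a_{2l}a_{2l'-1}v\|^2=O(K^2)\|v\|^2 .$$

The resulting vector is evaluable and has the correct mean. Its root-mean-square norm is at most $\sum_jO(K)^j/j!=2^{O(K)}$ times that of the block. Averaging $2^{O(K)}$ copies proves (a).

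For (b), let $y$ and $z$ consist of independent standard complex Gaussian vectors. Then

$$\langle v|v'\rangle=\mathbb E\,\overline{v[y]}\,v'[y],\qquad (v\lrcorner u)[z]=\tbinom{a+b}{a}^{1/2}\,\mathbb E_y\,\overline{v[y]}\,u[y,z].$$

Both quantities in (b) are thus means of products of at most four evaluations. By Eq. (6) and Hölder's inequality, these products have variance $2^{O(K)}$, so sampling suffices. For (c), apply (a) and (b) in the frame of each block of the first sum. ∎

### B. Decoding on logarithmically many modes

Searching a net of Gaussian states on $d$ modes costs $2^{\Omega(d^2)}$. We need a cost polynomial in the dimension $2^d$.

**Lemma 4.** *Let $u$ be an explicitly given unit vector on $d$ modes. Let $\ell\ge1$ and $d\le c\ell$ for a constant $c$. Suppose that an even Gaussian state $y$ has $|\langle y|u\rangle|^2\ge e^{-\ell}$. An algorithm of cost $2^{O(d)}$ outputs, with probability $2^{-O(d)}$, a Gaussian state $\hat y$ with $D(\hat y,y)\le240\ell$. Only the implicit constants depend on $c$.*

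*Proof.* Put $\kappa=6\ell$, $a=2\kappa/d$ and $\epsilon_0=2^{1-\kappa}/d$. Since $D\le d$ always holds, we may assume $a<1/20$.

Let $\mathcal P_t$ be the space of functions $x\mapsto\langle x^{\otimes t}|O|x^{\otimes t}\rangle$ on even Gaussian states. Its dimension is at most $4^{td}$, and $\mathcal P_s\mathcal P_t\subseteq\mathcal P_{s+t}$. Call a function of $x$, or of $(x,x')$, *certified* if it is a sum of terms $|f|^2$ with $f$ in $\mathcal P_t$, or in $\mathcal P_t\otimes\mathcal P_t$. Here $t$ is an absolute constant, large enough for the finitely many products formed below.

*A certified overlap bound.* The matrix $P_{pq}=\frac12\langle\gamma_p\gamma_q\rangle_x$ is a projector, and $1-P=P^{\mathsf T}$. All its minors, of every size, lie in $\mathcal P_2$. Indeed, on two copies of $x$ the modes $c_p=(\gamma_p^{(1)}+i\gamma_p^{(2)})/2$ satisfy $\langle c_pc_q\rangle=0$ and $\langle c_p^\dagger c_q\rangle=P_{pq}$. Wick's theorem then expresses each minor as an expectation value.

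Let $P'$ be the projector for $x'$, and set $S=P(1-P')P$. By Eq. (2), the nonzero eigenvalues of $S$ are the nonzero $\sin^2\theta_l$, each taken twice. Write $\det(1-S+zS)=\sum_jp_jz^j$. Then

$$p_0=|\langle x|x'\rangle|^4,\qquad \sum_jp_j=1,\qquad \sum_jjp_j=D(x,x'),\qquad p_0\sum_j2^jp_j=\det(1-S^2).$$

Consider the five matrices

$$Y_1=1-P,\quad Y_2=P'P,\quad Y_3=(1-P')P,\quad Y_4=(1-P)(1-P')P,\quad Y_5=S.$$

They satisfy

$$Y_1^\dagger Y_1+Y_2^\dagger Y_2=1-S,\qquad Y_3^\dagger Y_3=S,\qquad Y_4^\dagger Y_4=S-S^2 .$$

Apply the Cauchy–Binet formula to matrices obtained by stacking them vertically.

- For the stack $(Y_1,Y_2,Y_3)$, the coefficient $p_j$ is the sum of squared moduli of the maximal minors that use $j$ rows of $Y_3$.
- For the stack $(Y_1,Y_2,Y_4,Y_5)$, the difference $1-\det(1-S^2)$ is the same sum over the maximal minors that use some row of $Y_5$.

By Laplace expansion and Cauchy–Binet, each such minor is a linear combination of products of a bounded number of minors of $P$ and $P'$. So $p_j$ and $1-\det(1-S^2)$ are certified. Since $j\le\kappa+2^{j-\kappa}$, the following function is also certified:

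$$\kappa p_0+2^{-\kappa}-p_0D=\sum_j(\kappa+2^{j-\kappa}-j)\,p_0p_j+2^{-\kappa}\big(1-\det(1-S^2)\big).$$

Regard $X=(|x\rangle\langle x|)^{\otimes2}$ and $e=\Gamma_x/\sqrt{2d}$ as real unit vectors. Then $X\cdot X'=p_0$ and $e\cdot e'=1-2D/d$. We have shown that

$$(X\cdot X')(e\cdot e')-(1-a)\,X\cdot X'+\epsilon_0\quad\text{is certified.} \tag{7}$$

*Attaching the covariance matrix.* Write $H[X]=X^{\mathsf T}HX$. We claim that for every real $H\ge0$ of trace one there is a real $H'\ge0$ of trace one such that

$$H'[X\otimes e]-(1-a)H[X]+\epsilon_0\quad\text{is certified.} \tag{8}$$

Certified functions form a closed convex cone, because the trace of a Gram matrix in an $L^2$-orthonormal basis equals the mean of the function. If the claim fails, some linear functional $\mathsf E$ is nonnegative on this cone and negative on the expression in (8) for all $H'$. Define the positive semidefinite matrices

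$$\Sigma=\mathsf E[XX^{\mathsf T}],\qquad \Sigma'=\mathsf E[(X\otimes e)(X\otimes e)^{\mathsf T}].$$

With $s=\|\Sigma\|$, we then have $\|\Sigma'\|<(1-a)s-\epsilon_0\mathsf E[1]$. In particular $s>0$.

For an operator $O\ge0$, the function $w=\mathrm{Tr}(XO)=\|XO^{1/2}\|_F^2$ is certified. Hence replacing a Hermitian $O$ by $|O|$ cannot decrease $\Sigma[O]$, and we may choose a unit top eigenvector $O\ge0$ of $\Sigma$. For this choice, $\mathsf E[w^2]=s$ and $\mathsf E[wX]=sO$.

The functional $\mathsf E\otimes\mathsf E$ is nonnegative on certified functions, since its moment matrix is a tensor product of positive semidefinite matrices. Apply it to the product of (7) with $w(x)w(x')$. Two uses of Cauchy–Schwarz give

$$s\|\Sigma'\|\ge\|\mathsf E[w\,X\otimes e]\|^2\ge(1-a)s^2-\epsilon_0\mathsf E[w]^2\ge(1-a)s^2-\epsilon_0s\,\mathsf E[1].$$

This is a contradiction, and (8) follows.

An approximate $H'$ can be computed at cost $2^{O(d)}$. The integrals of $(|x\rangle\langle x|)^{\otimes j}$ are normalized projectors onto the subrepresentations generated by $|0\rangle^{\otimes j}$. Linear algebra therefore gives orthonormal bases of the spaces $\mathcal P_j$ and their multiplication tables. Minimize the squared $L^2$ residual in (8) over $H'$ and over Gram matrices of trace at most 2. The Frank–Wolfe method [24] reaches accuracy $2^{-O(d)}$ at the stated cost. On a homogeneous space, the supremum norm on an invariant function space is at most the square root of its dimension times the $L^2$ norm. We thus obtain, for all $x$,

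$$H'[X\otimes e]\ge(1-a)H[X]-2\epsilon_0 . \tag{9}$$

*Iteration.* Now let $X$ and $e$ refer to $y$, and put $h=H[X]\le1$. Start with $H=O_uO_u^{\mathsf T}$, where $O_u=(|u\rangle\langle u|)^{\otimes2}$. Then $h\ge e^{-4\ell}$. As long as this bound holds, Eq. (9) gives $H'[X\otimes e]\ge(1-2a)h$. Let $\varrho$ be the partial trace of $H'$ over the first factor. There are two cases.

If $\varrho[e]\ge1-5a$, a top eigenvector $\hat e$ of $\varrho$ has $(\hat e\cdot e)^2\ge1-10a$. For the right sign, $\|\sqrt{2d}\,\hat e-\Gamma_y\|_F^2\le40ad=480\ell$. Rounding and Eq. (1) give $D(\hat y,y)\le240\ell$.

Otherwise, draw a standard real Gaussian vector $z$ and replace $H$ by

$$(1\otimes z)^{\mathsf T}H'(1\otimes z)/\varrho[z].$$

Write $z=\zeta e+z_\perp$. By the symmetry $z_\perp\to-z_\perp$, we have $H'[X\otimes z]\ge\zeta^2(1-2a)h$ with probability at least $1/2$. Also, $\varrho[z_\perp]\le4$ with probability at least $3/4$. If moreover $|\zeta|\ge8/a$, then

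$$\varrho[z]\le\zeta^2\big(\sqrt{1-5a}+a/4\big)^2\le\zeta^2(1-4a).$$

With constant probability, therefore, $h$ grows by a factor of at least $1+2a$. This can happen at most $4\ell/a\le d$ times. The algorithm guesses the stopping time and the sign. ∎

### C. Moving the reference

**Lemma 5.** *Let $0<\alpha\le1$ be a constant and $k=\Theta(K)$. Let $u$ be evaluable and even, with at most $k$ particles and $\|u\|\le1$. Suppose that an even Gaussian state $g$ has $\langle N\rangle_g\le k$ and $|\langle g|u\rangle|\ge e^{-\alpha^2k}$. An efficient algorithm outputs, with probability $2^{-O(k)}$, an even Gaussian state $r'$ with $D(r',g)\le C_1\alpha^2k$. The constant $C_1$ is absolute.*

*Proof.* By Lemma 2, we may replace $g$ by a state at $D\le8\alpha^2k$ from it that satisfies

$$g\propto e^{\frac12\sum A_{pq}a_p^\dagger a_q^\dagger}|0\rangle,\qquad \|A\|\le1/\alpha,\qquad \langle N\rangle_g\le k,\qquad |\langle g|u\rangle|\ge e^{-2\alpha^2k}.$$

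Describe the covariance of a state by

$$\Theta=\begin{pmatrix}\mathsf n&\mathsf p\\ \bar{\mathsf p}&\bar{\mathsf n}\end{pmatrix},\qquad \mathsf n_{pq}=\langle a_q^\dagger a_p\rangle,\quad \mathsf p_{pq}=\langle a_qa_p\rangle . \tag{10}$$

The block $\mathsf n$ is Hermitian and $\mathsf p$ is antisymmetric. This is an affine change of coordinates from $\Gamma$ that halves Frobenius distances. For a matrix $R$, write $Y^R=\mathcal RY\mathcal R^\dagger$, where $\mathcal R=R\oplus\bar R$.

*One trial.* Let $d$ be an even integer, with $d/k$ a large constant depending on $\alpha$. Draw a $d\times n$ matrix $R$ of independent complex Gaussians of variance $1/d$. Let $\mathcal S$ be the map that $R$ induces between exterior algebras.

By unitary invariance, $\mathbb E\,\mathcal S^\dagger\mathcal S$ is a scalar on $\Lambda^j$. The mean of a Wishart determinant identifies it as $c_j=\prod_{i<j}(1-i/d)$. For $j\le k$ we have $c_j\ge e^{-k^2/d}\ge e^{-\alpha^2k}$. Let $u'$ be obtained by dividing each part of $u$ by $c_j$. The vector $\mathcal Su'$ can be written out efficiently, since its amplitudes are evaluations of $u'$ on rows of $R$.

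Put $Z=\langle\mathcal Sg|\mathcal Su'\rangle$. Then

$$\mathbb EZ=\langle g|u\rangle,\qquad \mathbb E\|\mathcal Sg\|^2\le1,\qquad \mathbb E\|\mathcal Su'\|^2\le e^{\alpha^2k},\qquad \mathbb E|Z|^2\le9^ke^{\alpha^2k}.$$

The last bound follows from Eq. (6), because only degrees up to $k$ enter $Z$. The event $|Z|\le e^{-3\alpha^2k}\|\mathcal Sg\|\,\|\mathcal Su'\|$ contributes at most $e^{-5\alpha^2k/2}$ to $\mathbb E|Z|$. By Cauchy–Schwarz, its complement has probability at least $e^{-8k}$.

The normalized state $y\propto\mathcal Sg$ is Gaussian. Appendix B shows that

$$\Pr\big(\|\Theta_y-\Theta_g^R\|_F>\alpha\sqrt k\big)\le e^{-9k}. \tag{11}$$

A *trial* consists of drawing $R$ and running Lemma 4 on the normalized vector $\mathcal Su'$, with $\ell=6\alpha^2k$. Set $\Xi=\Theta_{\hat y}-\Theta_g^R$ and $\sigma=60\alpha\sqrt k$. Call the trial *accurate* if $\|\Xi\|_F\le\sigma$. We have shown that this has probability at least some $p=2^{-O(k)}$.

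*Selecting consistent trials.* Call a probability *negligible* if it is $\exp(-\Omega(k^{13/12}))$. Appendix B proves two more facts, each valid except with negligible probability.

1. $\|\Theta_g^R\|=O(k^{1/4})$ and $\|\Theta_g^R\|_F=O(\sqrt k)$.
2. Let $Y$ be fixed and of the form (10), with $\|Y\|\le k^{1/3}$, $\|Y\|_F=O(\sqrt k)$ and $|\mathrm{Tr}\,\mathsf n|=O(k)$. If $G$ has $d/2$ rows and independent complex Gaussian entries of variance $2/d$, then
$$\|Y^G\|_F^2=\|Y\|_F^2+4(\mathrm{Tr}\,\mathsf n)^2/d+o(k). \tag{12}$$

Draw such a $G$ of size $(d/2)\times d$, independently of the trial. Apply (12) to $\Xi$, using $(\mathrm{Tr}\,\mathsf n)^2\le d\|\mathsf n\|_F^2$. Except with negligible probability,

$$\|\Xi\|_F-\sigma\le\|\Xi^G\|_F\le2\|\Xi\|_F+\sigma . \tag{13}$$

After a first trial, run $2^{O(k)}$ more. In each, resample $R$ from its Gaussian distribution conditioned on $G$ and $GR$. The trials are conditionally independent, and each has the original marginal distribution. So (13) holds for all of them, except with negligible probability. With probability at least $p^2/4$, the conditional probability of accuracy is at least $p/2$ and the first trial is accurate. We restrict attention to this event.

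Accept a trial if its matrix $\Theta_{\hat y}^G$ is within $6\sigma$, in Frobenius norm, of that of the first trial. The matrix $\Theta_g^{GR}$ is the same in all trials. Equation (13) therefore shows that every accurate trial is accepted, and that every accepted trial has $\|\Xi\|_F\le10\sigma$.

*Reconstruction.* Let $\mathcal K$ be the convex set of matrices (10) with $\|\Gamma\|\le1$ and $\mathrm{Tr}\,\mathsf n\le k$. Its elements have operator norm $O(1)$, and Frobenius norm $O(\sqrt k)$ by Eq. (1). By convex optimization, find $\Theta'\in\mathcal K$ with

$$\|\Theta'^R-\Theta_{\hat y}\|_F\le11\sigma$$

in all accepted trials. The matrix $\Theta_g$ satisfies these constraints with slack $\sigma$. Every accurate trial then has $\|(\Theta'-\Theta_g)^R\|_F\le21\sigma$.

Fix $Y\in\mathcal K-\Theta_g$ with $\|Y\|_F\ge50\sigma$. Let $V$ have $d/2$ orthonormal rows orthogonal to those of $G$. Conditioned on $G$ and $GR$, the matrix $\sqrt2\,VR$ is a fresh Gaussian matrix of variance $2/d$. By (12), except with negligible probability,

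$$\|Y^R\|_F\ge\|Y^{VR}\|_F\ge24\sigma .$$

Each trial is thus accurate and satisfies this inequality with probability at least $p/4$.

Take a net of $\mathcal K-\Theta_g$ with mesh $1/(nk)$. It has $\exp(O(n^2\log nk))$ points. Since $\|R\|_F^2\le nk$ except with negligible probability, passing to a nearest net point changes $\|Y^R\|_F$ by at most 1. After $\mathrm{poly}(n,k)/p$ trials, all net points with $\|Y\|_F\ge50\sigma$ are excluded with probability at least $1/2$. Hence $\|\Theta'-\Theta_g\|_F\le51\sigma$.

Round $\Theta'$, and apply $\gamma_1$ if the parity is odd. This last operation changes $\sqrt D$ by at most 1. ∎

### D. Compression procedure

We first find one block correlated with a given vector.

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. Let $\chi$ be a block sum with $\|\chi\|\le1$. Except with probability $e^{-10K}$, an efficient algorithm does one of two things. Either it returns a block $F$ with $\|F\|\le1$ and $\mathrm{Re}\langle F|\chi\rangle\ge e^{-K}$, or it correctly reports that $|\langle g|\chi\rangle|<e^{-c_0K}$ for all Gaussian $g$.*

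*Proof.* Suppose that $|\langle g|\chi\rangle|\ge e^{-c_0K}$, with $c_0\le1/10$. Some block of $\chi$ has a reference $r$ with the parity of $g$ and $\|\Pi^r_{\le K}g\|\ge e^{-21K}$. By Eq. (3), $D(r,g)\le110K$, and the part of $g$ with more than $k=400K$ excitations of $r$ has norm at most $e^{-K}$.

Try every reference, and apply Lemmas 3(a) and 5 in its frame. Choose $\alpha$ so that $C_1\alpha^2k\le K/100$, and then choose $c_0$ small enough for the hypothesis of Lemma 5. With probability $2^{-O(K)}$, we obtain $r'=U|0\rangle$ with the parity of $g$ and $D(r',g)\le K/100$.

Lemma 2 with $\alpha=1$ now gives a unit vector $\omega\in\Lambda^2$ and a number $s$ with $s^2\le K/100$ such that

$$\Big|\sum_j\frac{s^j}{j!}\langle\omega^{\wedge j}|U^\dagger\chi\rangle\Big|\ge e^{-K/10}.$$

By Eq. (4), $\|\omega^{\wedge j}\|\le\sqrt{j!}$. The terms with $j>K/2$ sum to at most $e^{-K/2}$, and $s^j/\sqrt{j!}\le e^{K/200}$ for all $j$. Hence some $J\le K/2$ satisfies

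$$|\langle\omega^{\wedge J}|u\rangle|/\sqrt{J!}\ge e^{-K/4}. \tag{14}$$

Here $u$ is an evaluable approximation, within $e^{-K}$, to the $2J$-particle part of $U^\dagger\chi$. We try every $J$.

Put $\beta=e^{-K}$. We construct contractions $E_j:\mathbb C^{w_j}\to\Lambda^{2j}$, starting from $E_0=|0\rangle$. Given $E_{j-1}$, proceed as follows, using Lemma 3(b).

1. Define $Y(\omega'\otimes c)=\omega'\wedge E_{j-1}c/\sqrt j$ for $\omega'\in\Lambda^2$. Find a Hermitian estimate $\widehat G$ of $Y^\dagger Y$ with operator-norm error at most $\beta/2$. Then $E=Y(\widehat G+\beta)^{-1/2}$ is a contraction.
2. Estimate the matrix of the quadratic form $c\mapsto\|(Ec)\lrcorner u\|^2$, with operator-norm error at most $\beta$. Let $E_j$ be the restriction of $E$ to the estimated eigenspaces with eigenvalue above $2\beta$.

The form in step 2 has trace at most $\binom{2J}{2j}\|u\|^2\le2^{K+2}$. Therefore $w_j\le2^{K+2}/\beta\le e^{2K}$, and the columns of $E_j$ are blocks. This bound on $w_j$ does not depend on the size of the description of $\chi$.

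For the analysis, let $c_0'=1$, and let $c_j'$ be the retained part of $(\widehat G+\beta)^{1/2}(\omega\otimes c'_{j-1})$. By Eq. (4), each step multiplies the squared norm by at most $1+2\beta$. All these vectors thus have norm at most 2. The discarded part corresponds to a vector $v\in\Lambda^{2j}$ with $\|v\lrcorner u\|\le2\sqrt{3\beta}$. So the quantity

$$\sqrt{j!/J!}\;\big\langle E_jc'_j\wedge\omega^{\wedge(J-j)}\big|u\big\rangle$$

changes by at most $2\sqrt{3\beta}$ in each step. Equation (14) gives $\|E_J^\dagger u\|\ge e^{-K/4}/4$. If $\hat c$ is a normalized estimate of $E_J^\dagger u$, the block $F=UE_J\hat c$ has $\mathrm{Re}\langle F|\chi\rangle\ge e^{-K/2}$.

Repeat the whole attempt $2^{O(K)}$ times and check each candidate with Lemma 3(c). If none passes, make the report. ∎

We now describe one step of the simulation. The simulator holds a block sum $\phi$ with $\|\phi\|\le1$, initially $|\mathrm{hw}\rangle$. Extend the operators $W_o$ to $\mathcal F$ by Eq. (5) and Lemma 1. The operator $Q=\sum_oW_o^\dagger W_o$ equals 1 on $\mathcal H$, but perhaps not elsewhere, so we introduce a penalty.

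Let $\eta=c_1\epsilon^2/T$ for a small constant $c_1$, and define

$$\Omega=(Q-1)^2/(4\eta),\qquad \mu=2L^4/\eta .$$

Then $\Omega$ vanishes on $\mathcal H$, $Q\le1+\Omega+\eta$, and $\|1+\Omega\|\le\mu$. We decrease the function

$$\mathcal J(\phi')=\|\phi-\phi'\|^2+\langle\phi'|\Omega|\phi'\rangle,$$

starting from $\phi'=0$. The residual is $\chi=\phi-(1+\Omega)\phi'$. Since $\mathcal J$ never increases, $\|\phi'\|\le2$ and $\|\chi\|\le3\mu$ throughout.

If $\|F\|\le1$ and $\mathrm{Re}\langle F|\chi\rangle\ge\beta=e^{-K}$, then adding $\beta F/\mu$ to $\phi'$ lowers $\mathcal J$ by at least $\beta^2/\mu$. We look for such an $F$ in two ways. We test $F=-\phi'/2$ with Lemma 3(c), and we apply Lemma 6 to $\chi/(3\mu)$. After at most $\mu/\beta^2\le e^{3K}$ moves, both searches stop. For $C$ large enough, at that point

$$\mathrm{Re}\langle\phi'|\chi\rangle\ge-\eta,\qquad |\langle g|\chi\rangle|\le\eta/\sqrt\xi\quad\text{for all Gaussian }g. \tag{15}$$

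Next, estimate numbers $\nu_o>0$ such that

$$\eta/(2L)\le\nu_o^2-\|W_o\phi'\|^2\le2\eta/L .$$

Put $\nu^2=\sum_o\nu_o^2$. Choose outcome $o$ with probability $q_o=\nu_o^2/\nu^2$, and replace $\phi$ by $W_o\phi'/\nu_o$.

The vector $\phi'$ has at most $e^{3K}$ blocks, each of norm at most 1, whatever the size of $\phi$. Applying $W_o/\nu_o$ or $\Omega$ multiplies the number of blocks and their norms by at most $e^K$. All vectors above are therefore block sums, and the $T$ steps cost $2^{O(K)}$ in total. This is the complexity claimed in the Theorem.

### E. Precision and confidence levels

With probability at least $1-\epsilon/2$, no subroutine fails. We may therefore analyze a simulator whose subroutines always return valid answers. Fix its internal randomness for every sequence of outcomes.

Consider one step, with true state $\psi$. Put

$$f=|\langle\psi|\phi\rangle|,\qquad \delta=\delta_\xi(\psi),\qquad s=\|\phi-\phi'\|.$$

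Since $\Omega$ annihilates GCSs, the second part of Eq. (15) gives $|\langle\psi|\phi-\phi'\rangle|\le\eta+\delta s$. The first part gives $s^2+\langle\phi'|(1+\Omega)|\phi'\rangle\le1+2\eta$. Hence $s^2+\nu^2\le1+O(\eta)$.

Let $p_o$ be the true outcome probabilities and $f_o$ the overlaps after the step. Because $Q\psi=\psi$,

$$f':=\sum_o\sqrt{p_oq_o}\,f_o=\frac1\nu\sum_o|\langle W_o\psi|W_o\phi'\rangle|\ge\frac{|\langle\psi|\phi'\rangle|}{\nu}.$$

Thus $f\le\nu f'+s\delta+\eta$, and Cauchy–Schwarz yields

$$f^2-f'^2\le\delta^2+O(\eta). \tag{16}$$

Now consider a sequence of outcomes with true probability $p$, simulated probability $q$ and overlap $f$. Define

$$\mathcal E=p+q-2\sqrt{pq}\,f .$$

Follow each branch until it ends or until $\mathcal E>p/4$. Before that point, $f^2\ge3/4$ and $\sqrt q\le\frac32\sqrt p$. By Eq. (16), the sum of $\mathcal E$ over the next outcomes exceeds the current value by

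$$2\sqrt{pq}\,(f-f')\le4p\big(\delta^2+O(\eta)\big).$$

Initially $\mathcal E=0$. The sum of $\mathcal E$ over all stopping points is therefore at most $4\Delta+O(T\eta)$.

The total variation distance is the sum of $(p-q)_+$ over complete sequences. A branch that stopped early contributes at most $p\le2\sqrt{p\,\mathcal E}$. A complete one contributes at most $2\sqrt p\,(\sqrt p-\sqrt q)_+\le2\sqrt{p\,\mathcal E}$. By Cauchy–Schwarz, the distance is at most $4\sqrt\Delta+O(\sqrt{T\eta})$. Choosing $c_1$ small and averaging over the internal randomness proves the Theorem. ∎

## V. Applications to the simulation of quantum circuits

Represent Majorana operators on $n$ qubits by the Jordan–Wigner transformation. The observables $\gamma_p$ and $i\gamma_p\gamma_q$ span $\mathfrak{so}(2n+1)$, which acts irreducibly with $|\lambda|=1$. Gaussian states of both parities are GCSs of this algebra. Every Pauli string is a group element up to a phase. Any gate on $O(\log n)$ qubits therefore has the form (5) with $L=\mathrm{poly}(n)$.

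**Corollary 1.** *Let a circuit act on $|0^n\rangle$ with $T$ gates, each a Gaussian unitary or an arbitrary gate on $O(\log n)$ qubits. If the state after every gate has fermionic Gaussian extent at most $\xi$, the output distribution in the computational basis can be sampled to precision $\epsilon$ with $\mathrm{poly}(n,T,\xi,1/\epsilon)$ arithmetic operations.*

*Proof.* Append the $n$ single-qubit measurements as further steps. The projector $\Pi_o$ for a sequence $o$ of outcomes maps Gaussian states to multiples of Gaussian states. If the final state is $\sum_ic_ig_i$, Minkowski's inequality bounds the mean extent of the conditional states by

$$\sum_o\Big(\sum_i|c_i|\,\|\Pi_og_i\|\Big)^2\le\Big(\sum_i|c_i|\Big)^2 .$$

Run the Theorem with precision $\epsilon/2$ and $\xi'=64n\xi/\epsilon^2$. Since $\delta_{\xi'}\le1$, Markov's inequality gives $\Delta\le n\xi/\xi'=\epsilon^2/64$. ∎

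A family of polynomial-size circuits that cannot be simulated with polynomially many operations must therefore visit states of superpolynomial Gaussian extent.

**Corollary 2.** *Let $H=\sum_{j=1}^Jh_jP_j$ be a real combination of Pauli strings, and put $s=t_0\sum_j|h_j|$. If $e^{-iHt}|0^n\rangle$ has Gaussian extent at most $\xi$ for all $0\le t\le t_0$, any Pauli expectation value at time $t_0$ can be estimated within $\epsilon$, with high probability, using $\mathrm{poly}(n,J,s,\xi,1/\epsilon)$ arithmetic operations.*

*Proof.* Use $m$ rounds of the first-order product formula and then measure the Pauli operator. Every intermediate state is within $(s^2+s)/m$ of an exactly evolved state. Hence $\Delta=O(J(s^2+s)^2/m)$. A polynomial $m$ suffices, and repeated sampling gives the estimate. ∎

We have made no attempt to reduce the degree of the polynomials, and the algorithm is not practical as it stands. We also leave open whether the extent can be replaced by the number of GCSs in a decomposition with unrestricted coefficients.

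## Appendix A: Embedding in a fermionic system

We prove Lemma 1. It suffices to realize each fundamental weight of each simple factor by a Gaussian highest-weight vector on $O(M)$ modes, with the algebra acting by quadratic operators. We use the standard constructions of these representations [25].

- For a classical algebra, a fundamental weight other than a spin weight is the weight of $e_1\wedge\dots\wedge e_j$ in an exterior power of the defining representation. This vector is a Slater determinant, and the action conserves particle number.
- The two half-spin representations of $\mathfrak{so}(2r)$ are the parity sectors of $r$ modes. Their highest-weight vectors are Fock basis states.
- The spin representation of $\mathfrak{so}(2r+1)$ is the restriction of a half-spin representation of $\mathfrak{so}(2r+2)$, with the same highest-weight vector.
- A fundamental representation of an exceptional algebra has bounded dimension. We realize it as the one-particle sector of that many modes.

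Take one such system for each of the $|\lambda|$ summands of the highest weight. The product of their highest-weight vectors is Gaussian, has the required weight, and is annihilated by all raising operators. It therefore generates an isometric copy of $\mathcal H$. The homomorphism is fixed by the images of the Chevalley generators, and it can be computed from the Cartan–Weyl basis. ∎

## Appendix B: Random matrix estimates

Let $R$ have $d$ rows and independent complex Gaussian entries of variance $1/d$, where $d\ge k$. We use two standard facts [23].

First, except with probability $O(e^{-dt^2})$,

$$\|\mathcal RY\|+\|Y\mathcal R^\dagger\|=O\big((1+t)\|Y\|+\|Y\|_F/\sqrt d\big). \tag{B1}$$

On the set where this holds, $R\mapsto Y^R$ is Lipschitz in the Frobenius norm, with a constant of the same order.

Second, a real $\Lambda$-Lipschitz function of $R$ deviates from its median by more than $s$ with probability at most $2e^{-ds^2/\Lambda^2}$. A function that is Lipschitz only on a set has a Lipschitz extension. For such a function we add the probability of missing the set.

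*Proof of Eq. (11).* Put $\mathcal A=\begin{pmatrix}0&A\\ \bar A&0\end{pmatrix}$ and $\Theta=\Theta_g$. The matrix $\mathcal A$ is anti-Hermitian, and a calculation on one pair of modes gives $\Theta=(1+\mathcal A)^{-1}\mathcal A$. The state $y$ has pairing matrix $RAR^{\mathsf T}$, so $\Theta_y=(1+\mathcal A^R)^{-1}\mathcal A^R$. Using $\mathcal A-\Theta=\mathcal A\Theta$, we find

$$(1+\mathcal A^R)(\Theta_y-\Theta^R)=(\mathcal A\Theta)^R-\mathcal A^R\Theta^R .$$

Since $\|(1+\mathcal A^R)^{-1}\|\le1$, it suffices to bound the Frobenius norm $\Phi$ of the right side.

In this part of the proof, constants depend on $\alpha$ but not on $d/k$. Let $Y_1,\dots,Y_j$, with $j\le4$, be chosen from $\mathcal A$, $\Theta$, $\mathcal A\Theta$ and their adjoints. Their blocks have operator norm $O(1)$, squared Frobenius norm $O(k)$ and trace $O(k)$. Any nonempty product of these blocks and their transposes thus has trace $O(k)$. We claim that

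$$\mathbb E\,\mathrm{Tr}(Y_1^R\cdots Y_j^R)=\mathrm{Tr}(Y_1\cdots Y_j)+O(k^2/d). \tag{B2}$$

In the Wick expansion, a pairing with $m_1$ loops of $n$-dimensional indices and $m_2$ loops of $d$-dimensional indices contributes $O(k^{m_1}d^{m_2-j})$. The loops are the vertices of a connected graph with $j$ edges, so $m_1+m_2\le j+1$. Only the pairing that contracts each adjacent $\mathcal R^\dagger\mathcal R$ has $m_2=j$, and it gives the main term. Every other pairing contributes $O(k(k/d)^{j-m_2})=O(k^2/d)$. This proves (B2).

The main terms cancel in $\mathbb E\Phi^2$, which is therefore $O(k^2/d)$. If $d/k$ is large, then $\Phi\le\alpha\sqrt k/2$ with probability at least $0.9$.

By (B1) with $t=1$, (B2) and concentration, there is a set of probability $1-e^{-\Omega(d)}$ on which the three matrices $Y^R$ are $O(1)$-Lipschitz and have Frobenius norm $O(\sqrt k)$. On this set, $\Phi$ is $O(\sqrt k)$-Lipschitz. Hence $\Pr(\Phi>\alpha\sqrt k)\le e^{-\Omega(d)}$. This is at most $e^{-9k}$ once $d/k$ is large enough.

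*Proof of the two facts used in Lemma 5.* Now $d/k$ is fixed. Take $t=k^{1/24}$ in (B1), so that its failure probability is negligible.

By (B2), $\|\Theta^R\|_F^2$ and $\mathrm{Tr}[(\Theta^{R\dagger}\Theta^R)^2]$ have mean $O(k)$. So $\|\Theta^R\|_F=O(\sqrt k)$ and $\|\Theta^R\|=O(k^{1/4})$ with probability at least $0.9$. The Lipschitz constant is $O(k^{1/24})$, and concentration with $s=k^{1/4}$ proves the first fact.

For the second, let $Y$ be as stated there. Wick's theorem gives

$$\mathbb E\|Y^R\|_F^2=2\|\mathsf n\|_F^2+2(\mathrm{Tr}\,\mathsf n)^2/d+2(1-1/d)\|\mathsf p\|_F^2=O(k).$$

The Lipschitz constant is $O(k^{3/8})$. Except with negligible probability, $\|Y^R\|_F$ is thus within $k^{5/12}$ of a fixed number. By Eq. (6), $\mathbb E\|Y^R\|_F^4=O(k^2)$, so the square of that number is $\mathbb E\|Y^R\|_F^2+o(k)$. Replacing $d$ by $d/2$ gives Eq. (12). ∎
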